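# Differentiating Through the First Stage of Neural Instrumental Variable Regression: Polynomial versus Doubly Exponential Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage least squares with neural networks is a bilevel problem, whose outer gradient involves the derivative of the trained Stage I network with respect to its labels. We ask how wide a two-layer network trained by mean-field Langevin dynamics must be for this derivative to be computed correctly. The answer depends on the method. Implicit differentiation reduces to one ridge regression on the trained neurons, and a width polynomial in the inverse noise level $1/\sigma$ suffices. Backpropagation through training requires width $\exp(e^{\Theta(1/\sigma)})$, on every nondegenerate problem that a single neuron does not solve. Below this width it fails at every training horizon, although it does not explode. It concentrates on an explicit wrong answer, the derivative obtained when no neuron may change wells. The resulting outer derivative can have the wrong sign.

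## 1 Introduction

Nonparametric instrumental variable regression recovers the effect of a treatment $A$ on an outcome $Y$ from an instrument $W$, under the model

$$Y=h_\circ(A)+U,\qquad \mathbb E[U\mid W]=0$$

(Newey and Powell, 2003). In neural two-stage least squares (2SLS), Stage I regresses a candidate $h(A)$ on $W$, and Stage II adjusts $h$ so that this regression predicts $Y$ (Xu et al., 2021). Stage II therefore needs to know how the trained Stage I network responds when its labels move.

Chen, Nitanda, Gretton and Suzuki (2025) formulate both stages over probability measures and train them by mean-field Langevin dynamics (MFLD). They set aside the two usual ways of computing the response. The implicit gradient they derive contains the inverse of a differential operator, which they regard as intractable with finitely many particles. They exclude the explicit gradient because automatic differentiation has no natural counterpart for measures. This motivates their penalty method, F²BMLD.

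The inner loop that is actually run has finitely many neurons, however, and it can be differentiated like any other program. This raises a quantitative question: *how wide must the Stage I network be for each method to return the derivative of the mean-field solution?*

Our contributions are the following.

1. **Implicit differentiation needs only polynomial width.** The exact derivative, including the movement of the features, is a ridge regression whose penalty is the noise level $\sigma$. Width $O(\sigma^{-3}\varepsilon^{-2})$ gives the Jacobian of the fitted values to accuracy $\varepsilon$, whatever the dimension and sample size (Theorem 3.1).
2. **Backpropagation converges to a wrong value up to doubly exponential width.** For wide networks with $N\le\exp(e^{c/\sigma})$ neurons, we identify its output uniformly over all horizons. This output stays a constant distance from the true derivative (Theorem 4.1). This is our main result.
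3. **The doubly exponential scale is tight.** Width $\exp(e^{C/\sigma})$ suffices (Theorem 4.2).

The following heuristic explains the scale. Part of the true response comes from neurons that migrate between wells, which takes time $e^{\Theta(1/\sigma)}$. A pathwise derivative registers a migration caused $t$ time units ago only through a neuron that has been balanced near a saddle ever since. This has probability $e^{-\Theta(t)}$, so a network of width $N$ remembers only $O(\log N)$ time units.

**Structure of the paper:** Section 2 describes the setting. Sections 3 and 4 treat the implicit and explicit gradients, and Section 5 works out an example. Section 6 concludes. The proofs are in Sections 7 and 8.

### 1.1 Related work

**Bilevel optimization:** Unrolled derivatives converge for contractive inner iterations (Grazzi et al., 2020), and Iutzeler et al. (2024) analyse them for strongly convex stochastic gradient descent. Arbel and Mairal (2022) differentiate the critical point selected by a nonconvex deterministic flow. Petrulionyte et al. (2024) and El Khoury et al. (2026) differentiate in function space and use networks to approximate the resulting functions. These works do not address an inner solution that is a distribution over several wells.

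**Mean-field Langevin dynamics:** Hu et al. (2021), Nitanda et al. (2022) and Chizat (2022) prove global convergence. The particle error is polynomial in $1/\sigma$ and free of the log-Sobolev constant (Nitanda, 2024; Nitanda et al., 2025). Theorem 4.1 shows that this guarantee fails by two exponentials once the dynamics is differentiated.

**Sensitivities of stochastic dynamics:** Writing a derivative as a covariance is classical linear response; see Giordano et al. (2018) for mean-field approximations and Marion et al. (2025) for optimization through samplers. Theorem 3.1 is a short application of this idea. The closest work to Theorem 4.1 is Assaraf et al. (2018), which gives sufficient conditions for the pathwise derivative of a diffusion to have bounded variance over time.

Exploding unrolled gradients are well documented (Metz et al., 2021), as are heavy-tailed sensitivities in globally coupled maps (Velasco et al., 2021). Suh et al. (2022) observe that an unbiased pathwise estimator can look biased when rare events carry its mean. We know of no earlier width lower bound for differentiating MFLD. Our proof adapts the volume estimate of hyperbolic dynamics (Bowen and Ruelle, 1975) and a path decomposition in the style of Freidlin and Wentzell (2012).

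### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For $\Phi:\mathbb R^d\to\mathbb R^m$, the matrix $\nabla\Phi\in\mathbb R^{d\times m}$ has columns $\nabla\Phi_k$. The closed ball is $\mathcal B(a,\varrho)$, and $\mathrm{Ent}$ is negative entropy. Convolution means $(K*f)(t)=\int_0^tK(t-s)f(s)\,ds$.

## 2 Mean-Field Two-Stage Least Squares

Let $(\mathbf w_k,\mathbf a_k)_{k\le m}$ and $(\tilde{\mathbf w}_k,\mathbf y_k)_{k\le\tilde m}$ be the samples of the two stages, which may coincide. A Stage I neuron with parameter $z\in\mathbb R^d$ outputs $\Psi_{\mathbf w}(z)$. The Stage II network is $\mathbf a\mapsto\int\Psi_{\mathbf a}\,d\mu_x$. Put

$$\Phi(z)=\frac{(\Psi_{\mathbf w_k}(z))_k}{\sqrt m},\qquad \tilde\Phi(z)=\frac{(\Psi_{\tilde{\mathbf w}_k}(z))_k}{\sqrt{\tilde m}},\qquad u=\frac{(\int\Psi_{\mathbf a_k}d\mu_x)_k}{\sqrt m},\qquad y=\frac{(\mathbf y_k)_k}{\sqrt{\tilde m}} .$$

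**Assumption 1 (Bounded and smooth neurons).** All neurons are bounded by $R$ and have bounded continuous parameter derivatives up to order three.

With weight decay $\zeta>0$ and noise level $\sigma>0$, Stage I is

$$\mu_\sigma=\arg\min_\mu F(\mu)+\sigma\,\mathrm{Ent}(\mu),\qquad F(\mu)=\frac12\Big|\int\Phi\,d\mu-u\Big|^2+\frac\zeta2\int|z|^2d\mu .$$

Stage II minimizes $\frac12|\int\tilde\Phi\,d\mu_\sigma-y|^2$ plus a regularizer over $\mu_x$, which enters Stage I only through $u$.

For $r\in\mathbb R^m$ let $V_r(z)=\frac\zeta2|z|^2+\langle r,\Phi(z)\rangle$. By Hu et al. (2021, Proposition 2.5), $\mu_\sigma$ is characterized by

$$\mu_\sigma\propto e^{-V_{r_\sigma}/\sigma},\qquad r_\sigma=\int\Phi\,d\mu_\sigma-u. \tag{1}$$

We study the inner loop of width $N$ in continuous time:

$$dZ_i=-\nabla V_{r(t)}(Z_i)\,dt+\sqrt{2\sigma}\,dB_i,\qquad r(t)=\frac1N\sum_{j=1}^N\Phi(Z_j(t))-u. \tag{2}$$

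Its Euler scheme is noisy gradient descent, the first half of Algorithm 1 of Chen et al. (2025). From any initial law, (2) converges in total variation to

$$\pi_N\propto\exp\Big(-\frac N\sigma F\Big(\frac1N\sum_i\delta_{z_i}\Big)\Big).$$

A *warm start* means $Z(0)\sim\pi_N$.

## 3 The Implicit Gradient

Let $\Sigma=\mathrm{Cov}_{\mu_\sigma}(\Phi,\Phi)$ and $\tilde\Sigma=\mathrm{Cov}_{\mu_\sigma}(\tilde\Phi,\Phi)$. Given neurons $z_1,\dots,z_N$, let $\Sigma_N$ and $\tilde\Sigma_N$ be the same covariances under their empirical measure.

**Theorem 3.1 (The derivative is a ridge regression).** *Suppose Assumption 1 holds.*

1. *The maps $u\mapsto\int\Phi\,d\mu_\sigma$ and $u\mapsto\int\tilde\Phi\,d\mu_\sigma$ are smooth, with Jacobians*
$$\Pi_\sigma=\Sigma(\Sigma+\sigma I)^{-1},\qquad\tilde\Pi_\sigma=\tilde\Sigma(\Sigma+\sigma I)^{-1}.$$
*They satisfy $\|\Pi_\sigma\|\le1$ and $\|\tilde\Pi_\sigma\|\le R/(2\sqrt\sigma)$.*
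2. *If the joint law of the neurons has KL divergence at most $\mathsf K$ from $\mu_\sigma^{\otimes N}$, then*
$$\Big(\mathbb E\big\|\tilde\Sigma_N(\Sigma_N+\sigma I)^{-1}-\tilde\Pi_\sigma\big\|_{\rm HS}^2\Big)^{1/2}\le\frac{12R^2(1+\|\tilde\Pi_\sigma\|)}{\sigma}\sqrt{\frac{\mathsf K+2}{N}} .$$
*For the law $\pi_N$ one can take $\mathsf K=R^2/(2\sigma)$.*

The proof is in Section 7.1. Taking $\tilde\Phi=\Phi$ gives width $O(\sigma^{-3}\varepsilon^{-2})$ for estimating $\Pi_\sigma$. The bound also covers the discrete inner loop, whose KL divergence is controlled by Proposition 5.3 of Chen et al. (2025). It concerns width only and does not shorten the training time.

**Remark 3.2 (The outer Wasserstein gradient).** The Stage II loss is a smooth function of the finitely many linear statistics $u$. Its Wasserstein gradient is therefore

$$x\mapsto m^{-1/2}\sum_kq_k\nabla\Psi_{\mathbf a_k}(x),\qquad q=\tilde\Pi_\sigma^\top\Big(\int\tilde\Phi\,d\mu_\sigma-y\Big).$$

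No differential operator has to be inverted. The estimator in Theorem 3.1 is ridge regression with the centred trained neurons as features, which is close to the last-layer computation of Xu et al. (2021).

## 4 The Explicit Gradient

Backpropagation holds the initial weights and the noise fixed, and returns

$$D_N(T)=\frac{\partial}{\partial u}\,\frac1N\sum_i\Phi(Z_i(T))\in\mathbb R^{m\times m}.$$

The sensitivities $v_i=\partial Z_i/\partial u$ start from zero and solve

$$\dot v_i=-\nabla^2V_{r(t)}(Z_i)\,v_i+\nabla\Phi(Z_i)(I-D_N),\qquad D_N=\frac1N\sum_j\nabla\Phi(Z_j)^\top v_j . \tag{3}$$

We compare $D_N(T)$ with $\Pi_\sigma$ as $\sigma\to0$, keeping $(\Phi,u,\zeta)$ fixed.

The noiseless objective $F$ has minimizers, by tightness and lower semicontinuity. Strict convexity of the square gives them a common residual $r_0$. By first-order optimality, they are supported on the set $\mathcal M$ of global minima of

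$$V:=V_{r_0}-\min V_{r_0}.$$

**Assumption 2 (Nondegenerate problem).** (i) Every critical point $a$ of $V$ has an invertible Hessian $H_a$. (ii) No Dirac mass minimizes $F$.

Part (i) is the usual Morse condition of low-noise analysis, and it makes the critical set finite. Part (ii) says that the optimal network needs more than one neuron. The minimizer of $F$ need not be unique, so finite symmetries of the neuron are allowed.

Fix small disjoint balls $\mathcal B_a=\mathcal B(a,\varrho)$ around the critical points. Let $p(t)=(p_a(t))_{a\in\mathcal M}$ be the fractions of neurons in these balls at time $t$. For such a vector $p$, let $\mathsf H$ be block diagonal with blocks $H_a$, and let $\mathsf B$ stack the blocks $\sqrt{p_a}\,\nabla\Phi(a)$, for $a\in\mathcal M$. Define the *frozen response*

$$D^p(T)=\int_0^T\mathsf B^\top e^{-t(\mathsf H+\mathsf B\mathsf B^\top)}\mathsf B\,dt .$$

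By Lemma 8.3, this solves (3) when the neurons sit at the minima and $r(t)=r_0$. As $T\to\infty$ it increases to

$$G_p(I+G_p)^{-1},\qquad G_p=\sum_{a\in\mathcal M}p_a\nabla\Phi(a)^\top H_a^{-1}\nabla\Phi(a).$$

The limit is what the classical implicit function theorem gives if the wells move but their populations do not. Set $\Gamma=\max_{a\in\mathcal M}\|\nabla\Phi(a)^\top H_a^{-1}\nabla\Phi(a)\|$.

**Theorem 4.1 (What backpropagation computes).** *Suppose Assumptions 1 and 2 hold. There is $c>0$, depending only on $(\Phi,u,\zeta)$, with the following property. Let $\sigma\to0$ and $N\to\infty$ in any way such that*

$$N\le\exp\big(e^{c/\sigma}\big).$$

*Then, from a warm start and for every $\varepsilon>0$,*

$$\sup_{T\ge0}\ \mathbb P\Big(\big\|D_N(T)-D^{p(T)}(T)\big\|>\varepsilon\Big)\to0, \tag{4}$$

$$\sup_{T\ge0}\ \mathbb P\Big(\|D_N(T)-\Pi_\sigma\|<\frac1{1+\Gamma}-\varepsilon\Big)\to0. \tag{5}$$

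*For arbitrary initial laws, both statements hold with $\limsup_{T\to\infty}$ in place of $\sup_{T\ge0}$.*

The proof is in Section 7.2. The main difficulty is that saddles of index one are critical: the growth of a sensitivity there exactly offsets the probability of staying. At these widths, neurons do stay for times as long as $e^{c/\sigma}$. An error of order $\sigma^k$ in either rate, for any $k$, would ruin the estimate. We use a change of variables that gives the cancellation for each noise path.

**Theorem 4.2 (Doubly exponential width suffices).** *Suppose Assumption 1 holds. There is $C=C(\Phi,u,\zeta)$ such that, from a warm start, for all $\sigma\le1$, $N$ and $T$,*

$$\mathbb E\|D_N(T)-\Pi_\sigma\|\le\exp\big(-\zeta e^{-C/\sigma}T\big)+e^{C(T+1/\sigma)}N^{-1/2}.$$

*In particular, the error tends to zero as $\sigma\to0$ if $T=e^{2C/\sigma}$ and $N\ge\exp(e^{3C/\sigma})$.*

The proof is in Section 7.3.

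**Remark 4.3 (The failure is silent).** For fixed $T$ the matrix $D_N(T)$ is bounded, so it is unbiased for the derivative of the expected network output. By (4), it also has norm below one with high probability. Monitoring or clipping gradient norms will therefore not reveal the problem.

**Remark 4.4 (Discrete time).** For fixed $(\sigma,N,T)$, Gronwall's inequality shows that the derivative of the Euler scheme converges to $D_N(T)$. The failure thus holds for all sufficiently small step sizes. We do not prove a step-size threshold that is uniform in $N$ and $T$.

## 5 An Example

Take $d=1$, $\Psi_{\mathbf w}(z)=\tanh(\mathbf w+z)$, the two inputs $\mathbf w=\pm\frac12$ in both stages, and $u=0$. Let $e_\pm=(1,\pm1)/\sqrt2$. Then $\langle e_+,\Phi\rangle$ is odd and strictly increasing, while $\langle e_-,\Phi\rangle$ is even and positive. By symmetry, $r_0$ is a positive multiple of $e_-$, so for some $s>0$,

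$$V_{r_0}(z)=\frac\zeta2z^2+\frac{s}{\cosh2z+\cosh1}.$$

A Dirac minimizer would have to be $\delta_0$. For small $\zeta$, the measure $\frac12(\delta_1+\delta_{-1})$ is better, so Assumption 2(ii) holds.

With $x=2z$ we have $V'(z)/z=\zeta-4s\chi(x)$, where $\chi(x)=\sinh x/[x(\cosh x+\cosh1)^2]$. For $x>0$,

$$(\log\chi)'(x)=\coth x-\frac1x-\frac{2\sinh x}{\cosh x+\cosh 1}<0 .$$

Indeed, $\coth x-1/x<\min(x/3,\tanh x)$. The last fraction is at least $x/\cosh1$ for $x\le1$, and at least $\tanh x$ for $x\ge1$. Since $\mathcal M$ has at least two points, $V$ has exactly three critical points $0,\pm a$, all nondegenerate. Thus Assumption 2(i) holds.

By Lemmas 8.1 and 8.2, the populations tend to $p=(\frac12,\frac12)$. In the basis $(e_+,e_-)$ we get $D^p(\infty)=\mathrm{diag}(\gamma_+,\gamma_-)$ with $\gamma_\pm\in(0,1)$. Symmetry and Laplace's method give $\Pi_\sigma\to\mathrm{diag}(1,\gamma_-)$.

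Choose $y$ so that the limiting Stage II residual is $e_++e_-$. Move $u$ in the direction $e_+-\beta e_-$, where $\gamma_+<\beta\gamma_-<1$. The true derivative of the Stage II loss tends to $1-\beta\gamma_->0$. In the regime of Theorem 4.1, backpropagation over long horizons returns $\gamma_+-\beta\gamma_-<0$ in the limit, which has the opposite sign.

## 6 Conclusion

For mean-field 2SLS, the widths required by the two standard differentiation methods differ by two exponentials. Our results give a rigorous reason for avoiding the explicit gradient, as Chen et al. (2025) do. They also show that the implicit gradient is tractable with finitely many particles.

Three questions remain open. (i) The constants in Theorems 4.1 and 4.2 do not match. For a double well, we expect the transition when $\sigma\log\log N$ equals the barrier height. (ii) We have not treated a fixed step size. (iii) Assumption 2 excludes neurons with continuous symmetries.

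## 7 Proofs

### 7.1 Proof of Theorem 3.1

Let $g(r)$ and $\tilde g(r)$ be the means of $\Phi$ and $\tilde\Phi$ under the law proportional to $e^{-V_r/\sigma}$. Their Jacobians at $r_\sigma$ are $-\Sigma/\sigma$ and $-\tilde\Sigma/\sigma$. By (1), $u=g(r_\sigma)-r_\sigma$. The inverse function theorem gives $\partial r_\sigma/\partial u=-\sigma(\Sigma+\sigma I)^{-1}$, and the two formulas follow.

Cauchy–Schwarz gives $|\tilde\Sigma x|\le R|\Sigma^{1/2}x|$. Also $\|\Sigma^{1/2}(\Sigma+\sigma I)^{-1}\|\le1/(2\sqrt\sigma)$. This proves part 1.

For part 2, let $f$ take values in a Hilbert space, with $|f|\le b$. Put $e_f=|\frac1N\sum_if(z_i)-\int f\,d\mu_\sigma|$. Under $\mu_\sigma^{\otimes N}$, the Hoeffding inequality of Pinelis (1994) gives $\mathbb P(e_f>x)\le2e^{-Nx^2/(8b^2)}$. Hence $\mathbb E\exp(Ne_f^2/(16b^2))\le3$.

Under the given law, the Donsker–Varadhan inequality then yields $\mathbb Ee_f^2\le16b^2(\mathsf K+2)/N$. We also have

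$$\|\tilde\Sigma_N-\tilde\Sigma\|_{\rm HS}\le e_{\tilde\Phi\Phi^\top}+Re_\Phi+Re_{\tilde\Phi}.$$

So this error has $L^2$ norm at most $12R^2\sqrt{(\mathsf K+2)/N}$, and the same holds for $\Sigma_N-\Sigma$. The claim follows from the identity

$$\tilde\Sigma_N(\Sigma_N+\sigma I)^{-1}-\tilde\Pi_\sigma=\big[(\tilde\Sigma_N-\tilde\Sigma)-\tilde\Pi_\sigma(\Sigma_N-\Sigma)\big](\Sigma_N+\sigma I)^{-1}.$$

The value of $\mathsf K$ for $\pi_N$ comes from Lemma 8.1(a). ∎

### 7.2 Proof of Theorem 4.1

Fix a sequence $(\sigma,N)$ as in the theorem. All estimates are asserted sufficiently far along it. Constants $C$ depend only on $(\Phi,u,\zeta)$ and may change from line to line. By Lemma 8.2, $r_\sigma\to r_0$.

**A Volterra equation.** Let $J_i(t,s)$ be the propagator of $\dot x=-\nabla^2V_{r(t)}(Z_i(t))x$. Put

$$S=I-D_N,\qquad |v|=\frac1N\sum_i\|v_i\|,\qquad K_N(t,s)=\frac1N\sum_i\nabla\Phi(Z_i(t))^\top J_i(t,s)\nabla\Phi(Z_i(s)).$$

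For any initial value $v(0)$, variation of constants in (3) gives

$$v_i(t)=J_i(t,0)v_i(0)+\int_0^tJ_i(t,s)\nabla\Phi(Z_i(s))S(s)\,ds, \tag{6}$$

$$S(t)+\int_0^tK_N(t,s)S(s)\,ds=I-f(t), \tag{7}$$

where $f(t)=\frac1N\sum_i\nabla\Phi(Z_i(t))^\top J_i(t,0)v_i(0)$. The coefficients of (3) are bounded, so we always have

$$1+|v(t)|\le e^{Ct}(1+|v(0)|). \tag{8}$$

**Estimates for one neuron.** Choose $\omega>0$ so that all eigenvalues of all $H_a$ have modulus at least $3\omega$. Take $\varrho\le1$ so small that the balls $\mathcal B_a$ are disjoint and

$$\|\nabla^2V_r(z)-H_a\|\le\omega/2\qquad\text{for }z\in\mathcal B_a\text{ and }r\text{ near }r_0 .$$

Let $z(\cdot)$ be a continuous path. Let $\mathcal J[s,t]$ be the supremum of the norm of the propagator, from $s$ to $t$, of

$$\dot x=-\big(\nabla^2V_{r_\sigma}(z(\cdot))+M(\cdot)\big)x,$$

taken over all matrix functions $M$ with $\int_s^t\|M\|\le1$. Define

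$$X[s,t]=\max\big\{1,\ \mathcal J[s,t],\ \mathcal J[s,t]^{1/2}e^{\omega(t-s)}\big\}.$$

Both quantities are submultiplicative over adjacent intervals, and both are at most $e^{1+C(t-s)}$.

Call the path *settled* on an interval if it stays in a single ball $\mathcal B_a$ with $a\in\mathcal M$. If it stays in the ball of any local minimum, then

$$\mathcal J[s,t]\le e^{1-2\omega(t-s)}. \tag{9}$$

The next two lemmas concern the autonomous diffusion

$$d\bar Z=-\nabla V_{r_\sigma}(\bar Z)\,dt+\sqrt{2\sigma}\,dB. \tag{10}$$

They are proved in Sections 8.1 and 8.2.

**Lemma 7.1 (Staying near a critical point).** *For every critical point $a$, starting point $z$ and integer $n\ge1$,*

$$\mathbb E_z\big[X[0,n];\ \bar Z([0,n])\subset\mathcal B_a\big]\le C\sigma^{-d/2}.$$

**Lemma 7.2 (Unsettled paths).** *There is $c_*>0$, depending only on $(\Phi,u,\zeta)$, such that the following holds when $\bar Z(0)$ has the one-neuron marginal of $\pi_N$. For all integers $1\le n\le e^{c_*/\sigma}$,*

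$$\mathbb E\big[X[0,n];\ \bar Z\text{ is not settled on }[0,n]\big]\le e^{-3c_*/\sigma}.$$

We take

$$c=c_*/20,\qquad L=\lceil(2/\omega)\log N\rceil,\qquad \ell=L^3 .$$

Then $L\to\infty$ and $L^{15}\le e^{c_*/\sigma}$. A *window* is a subinterval of $[0,\ell]$ with integer endpoints and length between $1$ and $2L$. Steps 1–5 assume a warm start.

**Step 1: A neuron inside the network.** Let

$$\tau=\inf\Big\{t:\int_0^t|r(s)-r_\sigma|^2ds\ge N^{-1/2}\Big\}.$$

Stationarity and Lemma 8.1(b) give $\mathbb P(\tau\le\ell)\le R^2\ell N^{-1/2}$. On $\{\tau>\ell\}$ we have $\int_0^\ell|r-r_\sigma|\le\sqrt\ell N^{-1/4}=o(1)$. Consequently $\|J_i(t,s)\|\le\mathcal J_i[s,t]$ on $[0,\ell]$, where the subscript refers to the path $Z_i$.

For a window $\mathcal I$, put

$$\Xi_i(\mathcal I)=X_i(\mathcal I)\,\mathbf 1\{Z_i\text{ is not settled on }\mathcal I,\ \tau>\ell\}.$$

Use Girsanov's theorem to remove the drift $-\nabla\Phi(Z_i)(r(t)-r_\sigma)\mathbf 1_{t<\tau}$ from neuron $i$ during $\mathcal I$. Call the new law $\mathbb Q$. The law at the start of $\mathcal I$ is unchanged. On $\{\tau>\ell\}$, the path $Z_i$ agrees on $\mathcal I$ with a solution of (10) driven by a $\mathbb Q$-Brownian motion. Lemma 7.2 therefore gives $\mathbb E_{\mathbb Q}\Xi_i\le e^{-3c_*/\sigma}$.

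The density $d\mathbb P/d\mathbb Q$ is the stochastic exponential of a $\mathbb Q$-martingale with quadratic variation at most $CN^{-1/2}/\sigma$. Hence

$$\big(\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^{L+1}\big)^{1/(L+1)}\le\exp(CLN^{-1/2}/\sigma)=e^{o(1)/\sigma}.$$

Since $\Xi_i^{1/L}\le C$, Hölder's inequality gives

$$\mathbb E\,\Xi_i(\mathcal I)\le\big(Ce^{-3c_*/\sigma}\big)^{L/(L+1)}e^{o(1)/\sigma}\le e^{-2c_*/\sigma}\le L^{-30}. \tag{11}$$

**Step 2: Good blocks.** Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer. Constants $C$ do not depend on it. Let

$$\phi(t)=\frac1N\sum_i\min\{1,\mathrm{dist}(Z_i(t),\mathcal M)\},\qquad\xi_{i,k}=\sqrt{2\sigma}\sup_{t\in[k,k+1]}|B_i(t)-B_i(k)| .$$

Call the block $[0,\ell]$ *good* if the following hold.

- **(G1)** $\tau>\ell$.
- **(G2)** $\frac1N\sum_i\Xi_i(\mathcal I)\le L^{-5}$ for every window $\mathcal I$.
- **(G3)** $\phi\le2\varepsilon$ on $\varepsilon\mathbb Z\cap[0,\ell]$, and $\frac1N\sum_i\xi_{i,k}\le\varepsilon$ for all integers $0\le k<\ell$.

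There are at most $2L^4$ windows. Apply Markov's inequality and (11) to (G2). Apply Lemma 8.2(c) and Chebyshev's inequality to (G3). This gives

$$\mathbb P(\text{bad})\le\frac{R^2\ell}{\sqrt N}+2L^{-21}+\Big(\frac\ell\varepsilon+1\Big)e^{-N}+\frac{C\ell}{\varepsilon^2N}=o(L^{-2}). \tag{12}$$

Goodness of any other interval of length $\ell$ is defined by shifting time.

**Step 3: The kernel on a good block.** We first treat long lags. Let $\mathcal I$ be a window of length $n\ge L$. If neuron $i$ is settled on $\mathcal I$, then (9) gives $\mathcal J_i(\mathcal I)\le e^{-\omega n}$. Otherwise (G2) gives $X_i(\mathcal I)\le N\le e^{\omega n/2}$, and the definition of $X$ yields the same bound.

Every integer interval of length at least $L$ splits into such windows. Rounding endpoints costs only a constant factor. So, for every neuron,

$$\|J_i(t,s)\|\le Ce^{-\omega(t-s)}\qquad\text{when }t-s\ge L. \tag{13}$$

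Now consider short lags. Call neuron $i$ *resident* if it is settled on the whole block, and let $a_i$ be its minimum. By (G2) for the unit windows, the fraction of nonresidents is at most $\ell L^{-5}=L^{-2}$. Residents have bounded drift, so (G3) gives

$$\frac1N\sum_{i\text{ resident}}|Z_i(t)-a_i|\le C\varepsilon\qquad\text{for all }t\le\ell. \tag{14}$$

For $t-s\le L$, enclose $[s,t]$ in a smallest window. Neurons that are not settled on it contribute at most $CL^{-5}$ to $\frac1N\sum_i\|J_i(t,s)\|$, by (G2). The other nonresidents contribute at most $CL^{-2}$, by (9). For a resident, Duhamel's formula and (9) give

$$\|J_i(t,s)-e^{-(t-s)H_{a_i}}\|\le Ce^{-2\omega(t-s)}\int_s^t\big(|Z_i-a_i|+|r-r_\sigma|+|r_\sigma-r_0|\big).$$

Let $p$ be the population vector at any time in the block. It is within $CL^{-2}$ of the vector of resident fractions. Put

$$K^p(t)=\mathsf B^\top e^{-t\mathsf H}\mathsf B,\qquad\Delta(t,s)=K_N(t,s)-K^p(t-s).$$

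The preceding bounds and (14) show that

$$\|\Delta(t,s)\|\le C\varepsilon e^{-\omega(t-s)}+CL^{-2}\qquad\text{when }t-s\le L.$$

Combining the two ranges of lags, we obtain for all $t\le\ell$

$$\int_0^te^{(t-s)/L}\|\Delta(t,s)\|\,ds\le C\varepsilon,\qquad\int_0^te^{(t-s)/L}\frac1N\sum_i\|J_i(t,s)\|\,ds\le C. \tag{15}$$

Moreover $\max_i\|J_i(t,0)\|\le e^{CL-\omega t}$, by (13) and boundedness of the Hessians.

**Step 4: Sensitivities on a good block.** Write $(\Delta S)(t)=\int_0^t\Delta(t,s)S(s)\,ds$ and

$$Q^p(t)=\mathsf B^\top e^{-t(\mathsf H+\mathsf B\mathsf B^\top)}\mathsf B,\qquad\|Q^p(t)\|\le Ce^{-3\omega t}.$$

Let $\mathcal Rg=g-Q^p*g$. By (7) and Lemma 8.3,

$$S=\mathcal R(I-f-\Delta S),\qquad\mathcal RI=I-D^p.$$

Consider the two norms $\sup_{t\le\ell}\|g(t)\|$ and $\sup_{t\le\ell}e^{t/L}\|g(t)\|$. In both, $\mathcal R$ has norm at most $C$, and $\Delta$ has norm at most $C\varepsilon$ by (15).

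For small $\varepsilon$ we can therefore solve for $S$ by a Neumann series. We use the first norm for the source $I$ and the second for the source $f$, which satisfies $\|f(t)\|\le e^{CL-\omega t}|v(0)|$. Inserting the result in (6) and using (15) again gives, for $t\le\ell$,

$$\|D_N(t)-D^p(t)\|\le C\varepsilon+e^{CL-t/L}|v(0)|,\qquad|v(t)|\le C+e^{CL-t/L}|v(0)|. \tag{16}$$

At $t=\ell$, the factor multiplying $|v(0)|$ is at most $e^{-L^2/2}$.

**Step 5: All horizons.** For $T\le\ell$, statement (4) follows from (12) and (16), because $v(0)=0$.

For $T>\ell$, let $n=\lfloor T/\ell\rfloor$. Number the blocks $[T-k\ell,T-(k-1)\ell]$ backwards by $k=1,\dots,n$. Their indicators $b_k$ of being bad form part of a stationary sequence. The maximal ergodic inequality states that

$$\mathbb P\Big(\sup_k\frac{b_1+\dots+b_k}k>x\Big)\le\frac{\mathbb Eb_1}x .$$

Take $x=L^{-2}$ and use (12). With probability $1-o(1)$, uniformly in $T$, the block $[0,\ell]$ is good and $b_1+\dots+b_k\le k/L^2$ for every $k$. Work on this event. In particular, block $1$ is good.

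Put $x_k=|v(T-k\ell)|$. By (16) on $[0,\ell]$, we have $x_n\le C$. By (16) and (8),

$$x_{k-1}\le\alpha_kx_k+\beta_k,\qquad(\alpha_k,\beta_k)=\begin{cases}(e^{-L^2/2},\,C)&\text{if block }k\text{ is good},\\(e^{CL^3},\,e^{CL^3})&\text{otherwise.}\end{cases}$$

The bad blocks among the first $k$ cost a total factor of at most $e^{CLk}$. Iterating,

$$e^{-L^2/2}x_1\le\sum_{k\ge2}Ce^{-(k-1)L^2/2+CLk}+e^{-nL^2/2+CLn}x_n=o(1). \tag{17}$$

Apply (16) on block $1$, with $p=p(T)$. It gives $\|D_N(T)-D^p(\ell)\|\le C\varepsilon+o(1)$. Also $\|D^p(T)-D^p(\ell)\|\le Ce^{-3\omega\ell}$. Since $\varepsilon$ is arbitrarily small, (4) follows.

We have $\|D^p(T)\|\le\Gamma/(1+\Gamma)$ for all $p$ and $T$, while $\|\Pi_\sigma\|\to1$ by Lemma 8.2(d). This proves (5).

**Step 6: Arbitrary initial laws.** Fix $(\sigma,N)$ and choose $t_0$ such that the law of $Z(t_0)$ is within $1/N$ of $\pi_N$ in total variation. With probability at least $1-1/N$, the process can be coupled to agree with a stationary one after $t_0$.

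Repeat Step 5 with $n=\lfloor(T-t_0)/\ell\rfloor$. Now (8) gives $x_n\le e^{C(t_0+\ell)}$, so the last term of (17) vanishes as $T\to\infty$. The rest of the argument is unchanged. ∎

### 7.3 Proof of Theorem 4.2

Let $\mathsf A=-\sigma\sum_j\partial_j^2+\nabla V_{r_\sigma}\cdot\nabla$ act on mean-zero functions in $L^2(\mu_\sigma)$. It is self-adjoint, with Dirichlet form $\sigma\int|\nabla f|^2d\mu_\sigma$.

Without the term $\langle r_\sigma,\Phi\rangle$, its spectral gap would be $\zeta$. By the Holley–Stroock principle, changing a log-density by a function of oscillation $b$ reduces the gap by at most a factor $e^{2b}$ (Bakry et al., 2014). Hence $\mathsf A\succeq\gamma:=\zeta e^{-C/\sigma}$.

Take a stationary solution of (10), with linearized propagator $\bar J$, and set

$$K(t)=\mathbb E\big[\nabla\Phi(\bar Z_t)^\top\bar J(t,0)\nabla\Phi(\bar Z_0)\big].$$

If $P_t$ is the semigroup of (10), then $K_{kl}(t)=\int\nabla P_t\Phi_k\cdot\nabla\Phi_l\,d\mu_\sigma$. Thus $K(t)=\mathsf B^*e^{-t\mathsf A}\mathsf B$, where now

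$$\mathsf Bx=\sigma^{-1/2}\mathsf A^{1/2}\Big\langle x,\Phi-\int\Phi\,d\mu_\sigma\Big\rangle,\qquad\|\mathsf B\|\le C,\qquad\mathsf B^*\mathsf A^{-1}\mathsf B=\Sigma/\sigma .$$

Let $Q$ be the kernel given by Lemma 8.3, and put $D_\infty(T)=\int_0^TQ$. That lemma gives $\|D_\infty(T)-\Pi_\sigma\|\le e^{-\gamma T}$.

Let $\bar Z_i$ solve (10) with the starting point and noise of $Z_i$. Define $\bar K_N$ from these paths and their propagators, in the same way as $K_N$. For $s\le t\le T$, Gronwall's inequality and Lemma 8.1(b) give

$$\mathbb E\|K_N(t,s)-\bar K_N(t,s)\|\le Ce^{CT}\int_0^T\mathbb E|r-r_\sigma|\le Ce^{CT}N^{-1/2}.$$

Under the initial law $\mu_\sigma^{\otimes N}$, the matrix $\bar K_N(t,s)$ is an i.i.d. average with mean $K(t-s)$ and terms bounded by $Ce^{CT}$. Changing the initial law to $\pi_N$ costs a factor $e^{R^2/(2\sigma)}$, by Lemma 8.1(a). Therefore

$$\mathbb E\|K_N(t,s)-K(t-s)\|\le e^{C(T+1/\sigma)}N^{-1/2}.$$

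Finally, (7) and Lemma 8.3 give

$$D_N-D_\infty=g-Q*g,\qquad g(t)=\int_0^t\big(K_N(t,s)-K(t-s)\big)S(s)\,ds.$$

Since $\|Q\|\le C$, and $\|S(s)\|\le Ce^{CT}$ by (8), the theorem follows. ∎

## 8 Proofs of Lemmas and Auxiliary Results

### 8.1 Proof of Lemma 7.1

If $a$ is a local minimum, (9) gives $X\le e$. Otherwise split $\mathbb R^d=E^-\oplus E^+$ into the negative and positive eigenspaces of $H_a$. Write $x=x^-+x^+$, and let $P^-$ be the projection onto $E^-$.

**Invariant cones.** Suppose $\dot x=-(H_a+M(t))x$ with $\|M(t)\|\le\omega/2$. Then

$$\tfrac d{dt}|x^-|\ge3\omega|x^-|-\tfrac\omega2|x|,\qquad\tfrac d{dt}|x^+|\le-3\omega|x^+|+\tfrac\omega2|x| .$$

So $|x^-|$ grows at rate at least $2\omega$ when $|x^+|\le|x^-|$, and $|x^+|$ decreases when $|x^+|\ge|x^-|/2$. It follows that the cones $\mathcal C_b=\{|x^+|\le b|x^-|\}$ are forward invariant for $b=\frac12$ and $b=1$.

**The unstable determinant controls $X$.** Let $\bar J$ be the linearized propagator of (10) along a path in $\mathcal B_a$. Put

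$$\Lambda(t)=P^-\bar J(t,0)|_{E^-},\qquad\mathfrak d(t)=|\det\Lambda(t)|.$$

By the cone estimate, every singular value of $\Lambda(t)\Lambda(s)^{-1}$ is at least $e^{2\omega(t-s)}\ge1$. Therefore

$$e^{2\omega(t-s)}\le\|\Lambda(t)\Lambda(s)^{-1}\|\le\mathfrak d(t)/\mathfrak d(s).$$

The subspace $\bar J(s,0)E^-$ lies in $\mathcal C_{1/2}$. On it, $\bar J(t,s)$ has norm at most $\sqrt2\,\mathfrak d(t)/\mathfrak d(s)$.

A nonzero vector in $\bar J(t,s)^{-1}E^+$ stays outside $\mathcal C_1$ during $[s,t]$, by forward invariance. Hence $\bar J(t,s)$ has norm at most one on this second subspace.

The two subspaces have complementary dimensions, and the angle between them is at least $\pi/4-\arctan\frac12$. Thus $\|\bar J(t,s)\|\le C\mathfrak d(t)/\mathfrak d(s)$. Duhamel's formula and Gronwall's inequality now give $\mathcal J[0,t]\le C\mathfrak d(t)$. Since also $\mathfrak d(t)\ge e^{2\omega t}$,

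$$X[0,t]\le C\,\mathfrak d(t). \tag{18}$$

**Change of variables.** Fix the Brownian path. Let $\mathcal S$ be the compact set of starting points whose solutions stay in $\mathcal B_a$ up to time $t$.

The ball is convex, so the difference of two such solutions satisfies a linear equation of the form considered above. If this difference starts in $E^-\setminus\{0\}$, its $E^-$ component never vanishes. For fixed $z^+$, the map $z^-\mapsto P^-\bar Z_t(z^-+z^+)$ is therefore injective on the corresponding slice of $\mathcal S$.

This map has Jacobian $\mathfrak d(t)$, and its image lies in $P^-\mathcal B_a$. Apply the area formula on each slice and integrate over $z^+$. We obtain

$$\int_{\mathcal S}\mathfrak d(t)\,dz\le C\qquad\text{for every }t\text{ and every Brownian path.} \tag{19}$$

**Smoothing.** Choose $t_1\in(0,1)$, independent of $\sigma$, with $t_1\sup\|\nabla^2V_{r_\sigma}\|\le\frac14$. Condition on the Brownian bridge $(B_t-tB_{t_1}/t_1)_{t\le t_1}$, which is independent of $B_{t_1}$.

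The integral form of (10) shows that the map $B_{t_1}\mapsto\bar Z_{t_1}$ multiplies distances by at least $\frac23\sqrt{2\sigma}$. So $\bar Z_{t_1}$ has density at most $C\sigma^{-d/2}$, for every starting point. By the Markov property, the same holds for $\bar Z_1$.

Finally, $X[0,n]\le CX[1,n]$. Apply the Markov property at time $1$, and then (18) and (19). ∎

### 8.2 Proof of Lemma 7.2

Let $\varphi_t$ be the gradient flow of $V$, and let $\psi=\log(1+V)$. The function $\psi$ is nonnegative and Lipschitz. The difference $\psi-\psi\circ\varphi_1$ is continuous, positive away from the critical points, and tends to $2\zeta$ at infinity. It is therefore bounded below by a positive constant outside any neighbourhood of the critical set.

Let $\xi_k=\sqrt{2\sigma}\sup_{t\in[k,k+1]}|B_t-B_k|$. During the *step* $[k,k+1]$, Gronwall's inequality gives

$$|\bar Z_{k+t}-\varphi_t(\bar Z_k)|\le C(\xi_k+|r_\sigma-r_0|),\qquad0\le t\le1. \tag{20}$$

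**Classifying steps.** Choose constants in the following order.

- Choose $\varrho_1<\varrho$ so that the flow from $\mathcal B(a,\varrho_1)$ stays in $\mathcal B(a,\varrho/2)$ for one time unit.
- Choose $\kappa>0$ so that $\psi-\psi\circ\varphi_1\ge2\kappa$ outside the balls $\mathcal B(a,\varrho_1)$.
- Choose $\varrho_2<\varrho_1$ so that $|\psi-\psi(a)|\le\kappa/8$ on $\mathcal B(a,\varrho_2)$.

By (20), there is then $\theta>0$ such that every step with $\xi_k\le\theta$ has the following properties.

1. If it starts in $\mathcal B(a,\varrho_1)$, it stays in $\mathcal B_a$. If moreover $a\in\mathcal M$, it ends in $\mathcal B(a,\varrho_1)$, because the flow contracts there.
2. If it starts outside all the balls $\mathcal B(a,\varrho_1)$, it lowers $\psi$ by at least $\kappa$.
3. If it starts outside all the balls $\mathcal B(a,\varrho_2)$, it does not raise $\psi$.
4. It raises $\psi$ by at most $\kappa/4$.

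Call a step a *kick* if $\xi_k>\theta$. A kick raises $\psi$ by at most $C\xi_k$. Any other step is *resting at $a$* if it starts in $\mathcal B(a,\varrho_1)$, and is *moving* otherwise.

A *run* is a maximal sequence of resting steps. By property 1, all steps of a run rest at the same point $a$.

A run raises $\psi$ by at most $\kappa/2$, however long it lasts. Indeed, $\psi$ does not increase before the first step that starts in $\mathcal B(a,\varrho_2)$, or after the last such step. Between the starting points of these two steps it changes by at most $\kappa/4$. The last such step adds at most $\kappa/4$.

Let $\nu$ be one plus the number of kicks and moving steps in $[0,n]$. There are at most $\nu$ runs, so

$$0\le\psi(\bar Z_n)\le\psi(\bar Z_0)-\kappa(\nu-1-\#\text{kicks})+\frac\kappa2\nu+C\sum_{\text{kicks}}\xi_k .$$

Each kick has $\xi_k>\theta$, and $\psi\le V$. Hence, for a constant $C_*$,

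$$\nu\le C_*\Big(1+V(\bar Z_0)+\sum_{\text{kicks}}\xi_k\Big). \tag{21}$$

**Summing over itineraries.** An *itinerary* lists the type of each step, including the point at which it rests. At most $(Cn)^\nu$ itineraries have a given value of $\nu$. For any $\eta>0$, (21) implies

$$X[0,n]\le e^{\eta C_*(1+V(\bar Z_0))/\sigma}\,e^{-\eta\nu/\sigma}\,X[0,n]\prod_{\text{kicks}}e^{\eta C_*\xi_k/\sigma}.$$

Fix an itinerary. Split $X[0,n]$ over its runs and remaining steps, and apply the Markov property at their endpoints. The following bounds hold uniformly in the starting point of each piece.

- A run contributes at most $C\sigma^{-d/2}$, by Lemma 7.1.
- A moving step contributes at most $C$.
- A kick contributes at most $C\,\mathbb E[e^{\eta C_*\xi_0/\sigma};\xi_0>\theta]\le e^{-c_1/\sigma}$.

The last bound uses $\mathbb P(\xi_0>x)\le Ce^{-x^2/(C\sigma)}$. It holds with one constant $c_1>0$ for all sufficiently small $\eta$.

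If $n\le e^{\eta/(2\sigma)}$, then $\sum_{\nu\ge1}(Cn\sigma^{-d/2}e^{-\eta/\sigma})^\nu\le1$ for small $\sigma$. Summing over itineraries gives

$$\mathbb E_zX[0,n]\le e^{\eta C_*(1+V(z))/\sigma},\qquad\mathbb E_z\big[X[0,n];\text{ some kick}\big]\le e^{(\eta C_*(1+V(z))-c_1)/\sigma}.$$

**Averaging the starting point.** Let $\mathcal O=\bigcup_{a\in\mathcal M}\mathcal B(a,\varrho_1)$. By property 1, a path that starts in $\mathcal O$ is settled unless it receives a kick. We therefore use the second bound on $\mathcal O$ and the first bound outside it.

Outside $\mathcal O$, the function $V$ is bounded below by a positive constant and grows quadratically. By Lemma 8.2(b), the initial density is at most $e^{(o(1)-V)/\sigma}$. For a sufficiently small fixed $\eta$, the two contributions total at most $e^{-c_2/\sigma}$, with $c_2>0$. Take $c_*=\min(\eta/2,c_2/3)$. ∎

### 8.3 Auxiliary results

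The density identity used in the first lemma is the quadratic case of the Bregman representation of Nitanda (2024). We write $r=\frac1N\sum_i\Phi(z_i)-u$.

**Lemma 8.1 (Finite-width equilibrium).** *Under Assumption 1:*

- *(a) $d\pi_N/d\mu_\sigma^{\otimes N}\le\exp\big((R^2-N|r-r_\sigma|^2)/(2\sigma)\big)$.*
- *(b) $\mathbb E_{\pi_N}|r-r_\sigma|^2\le R^2/N$.*
- *(c) The one-neuron marginal of $\pi_N$ is at most $2e^{6R^2/(\sigma\sqrt N)}\mu_\sigma$.*

*Proof.* Put $x=|r-r_\sigma|$, so that $x\le2R$. Expanding the square shows that $d\pi_N/d\mu_\sigma^{\otimes N}\propto e^{-Nx^2/(2\sigma)}$.

Under $\mu_\sigma^{\otimes N}$ we have $\mathbb Ex^2=\operatorname{tr}\Sigma/N\le R^2/N$. Jensen's inequality bounds the normalizing constant below by $e^{-R^2/(2\sigma)}$, which proves (a). Reweighting by a decreasing function of $x^2$ cannot increase its mean, which proves (b).

Replacing $z_1$ by any other point lowers $Nx^2/2$ by at most $2Rx$. So the marginal density relative to $\mu_\sigma$ is at most $\mathbb E_{\pi_N}e^{2Rx/\sigma}$. The event $x\le3R/\sqrt N$ contributes at most $e^{6R^2/(\sigma\sqrt N)}$. By (a), its complement contributes at most $e^{4R^2/\sigma}e^{-8R^2/(2\sigma)}=1$. ∎

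**Lemma 8.2 (Low noise).** *Suppose Assumptions 1 and 2 hold, and let $\sigma\to0$ and $N\to\infty$. Then:*

- *(a) $r_\sigma\to r_0$.*
- *(b) Both $\mu_\sigma$ and the one-neuron marginal of $\pi_N$ have density at most $e^{(o(1)-V)/\sigma}$.*
- *(c) For fixed $\varepsilon>0$, eventually $\pi_N\big(\frac1N\sum_i\min\{1,\mathrm{dist}(z_i,\mathcal M)\}>2\varepsilon\big)\le e^{-N}$.*
- *(d) $\|\Pi_\sigma\|\to1$.*

*Proof.* The potentials $V_{r_\sigma}$ have uniformly bounded Hessians and uniform quadratic growth. So $\mu_\sigma$ has density at most $C\sigma^{-d/2}e^{-(V_{r_\sigma}-\min V_{r_\sigma})/\sigma}$.

Let $\mu_0$ minimize $F$. Since it is supported on $\mathcal M$,

$$|r_\sigma-r_0|^2=\int(V_{r_\sigma}-V_{r_0})\,d(\mu_\sigma-\mu_0)\le\int(V_{r_\sigma}-\min V_{r_\sigma})\,d\mu_\sigma\to0.$$

This proves (a). Together with the density bound and Lemma 8.1(c), it also proves (b).

The event in (c) requires at least $\varepsilon N$ neurons to be farther than $\varepsilon$ from $\mathcal M$. By (b) and Lemma 8.1(a), its probability is at most $e^{R^2/(2\sigma)}2^Ne^{-c_\varepsilon N/\sigma}$ for some $c_\varepsilon>0$. This is eventually below $e^{-N}$.

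For (d), suppose $\Sigma\to0$ along a subsequence. By (b), $\mu_\sigma$ concentrates on the finite set $\mathcal M$. Hence some $a\in\mathcal M$ satisfies $\Phi(a)-u=r_0$. Then $\delta_a$ satisfies the first-order condition for the convex functional $F$, which contradicts Assumption 2(ii). Thus $\liminf\|\Sigma\|>0$, and $\|\Pi_\sigma\|=\|\Sigma\|/(\|\Sigma\|+\sigma)\to1$. ∎

**Lemma 8.3 (Volterra resolvent).** *Let $\mathsf A\succeq\gamma>0$ be self-adjoint on a Hilbert space, and let $\mathsf B$ map $\mathbb R^m$ linearly into that space. Put*

$$K(t)=\mathsf B^*e^{-t\mathsf A}\mathsf B,\qquad Q(t)=\mathsf B^*e^{-t(\mathsf A+\mathsf B\mathsf B^*)}\mathsf B,\qquad G=\mathsf B^*\mathsf A^{-1}\mathsf B .$$

*Then $S+K*S=g$ if and only if $S=g-Q*g$. Moreover, $Q(t)\succeq0$ and*

$$\int_0^\infty Q=G(I+G)^{-1},\qquad\Big\|\int_T^\infty Q\Big\|\le e^{-\gamma T}.$$

*Proof.* Duhamel's formula gives $Q=K-K*Q=K-Q*K$, which proves the equivalence. The Woodbury identity gives $\int_0^\infty Q=\mathsf B^*(\mathsf A+\mathsf B\mathsf B^*)^{-1}\mathsf B=G(I+G)^{-1}$. Since $\mathsf A+\mathsf B\mathsf B^*\succeq\gamma$, the spectral theorem gives $0\preceq Q(T+t)\preceq e^{-\gamma T}Q(t)$. Integrating over $t$ proves the last bound. ∎
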